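\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Global Exact Controllability for Stochastic Porous Media Equations by the Noise Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
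\maketitle

\begin{abstract}
We prove that the stochastic porous media equation $dy=\Delta(|y|^my)\,dt+Z\,dW$, $m>0$, on a bounded domain is exactly controllable by its noise coefficient. In any time, every initial state in $H^{-1}$ can be steered to every square integrable $H^{-1}$-valued random state by an adapted, square integrable $Z$. The control acts on the whole domain and the state may change sign. More generally, we determine all reachable states of monotone equations of porous media and $p$-Laplace type with growth exponent $p\ne2$. In dimension $N$, such an equation is exactly controllable if and only if $p\ge 2N/(N+2)$. The proof is by convex integration with plane waves that travel along the Brownian path. For the finite dimensional model $dy=(-|y|^mAy+Bu)\,dt+Z\,dW$, with $m>0$ and $A$ symmetric and non-negative definite, all bounded random states are reachable from all initial states if and only if $[A\,|\,B]$ has full row rank. This is weaker than the Kalman condition. For the porous media equation on the torus, smooth positive densities of equal mass can be joined through non-negative states.

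\vskip5pt
\noindent{\bf MSC (2020):} Primary: 93B05; Secondary: 60H15, 60H10, 35K65
\end{abstract}

\section{Introduction}

A system is exactly controllable if its input can be chosen so as to join any initial state to any final state. For a stochastic system the final state is a random variable, while the input may depend only on the past of the noise. Peng \cite{Peng} showed that this problem calls for a control in the diffusion term, and he found a rank condition for linear SDEs. The linear theory has since become very detailed \cite{LW1,LZ,WYYY}. Much less is known for nonlinear systems. The usual method freezes the coefficients and applies a fixed point theorem, and the compactness that it needs is missing in spaces of adapted processes.

Our starting point is the paper of Djordjevic, Konjik, Mitrovi\'c and Novak \cite{DKMN} on quasilinear systems with a non-negative definite matrix. Their model example is
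\begin{equation}\label{sde}
dy=\big(-|y|^mAy+Bu\big)\,dt+Z\,dW,\qquad y(0)=y^0\in\R^d .
\end{equation}
They approach it through Kalman type conditions, with the aim of controlling the mean $Ey(T)$. They also propose passing to parabolic equations, their motivation being the porous media equation. Its stochastic version \cite{BDR} reads
\begin{equation}\label{pme}
dy=\Delta\big(|y|^my\big)\,dt+Z\,dW,\qquad y(0)=y^0 .
\end{equation}

Let us recall what is known for parabolic equations. Tang and Zhang \cite{TZ} proved null controllability of linear stochastic equations with two controls: a localized one in the drift, and one in the diffusion acting on the whole domain. Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP} extended this to semilinear equations with globally Lipschitz nonlinearities. For deterministic quasilinear equations we mention the local theorem of \cite{LiuZ}, and the null controllability of one dimensional slow diffusion by boundary and internal controls \cite{CDDM}. In these theorems the target is zero. Moreover, a control in the drift is indispensable for the heat equation, because $Z$ has no influence on the mean.

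We show that for a nonlinear diffusion both limitations can disappear. For every $m>0$, equation \eqref{pme} is \emph{exactly} controllable in its natural state space $H^{-1}$, in any time and for data of any size, and no control in the drift is needed. As in \cite{HLP,TZ}, the control $Z$ acts on the whole domain. This is a special case of Theorem~\ref{main}, which describes the reachable set of every monotone equation of porous media or $p$-Laplace type with growth exponent $p\neq2$, and gives the order of the cost of fast controls. We know of no earlier exact controllability theorem for a parabolic SPDE controlled only through the noise. It matters that $Z$ is square integrable in $(\omega,t)$. If one asks only for $\int_0^T|Z|^2dt<\infty$ a.s., then every real random variable is already an It\^o integral \cite{Dudley}.

The idea of the proof is as follows. We first solve the linear problem $dy=\Delta w\,dt+Z\,dW$, in which the flux $w$ is free. It remains to bring the pair $(y,w)$ onto the graph $w=|y|^my$. By the It\^o formula, for any profile $\chi$ the travelling wave $e=\chi(\kappa(x_1+\sigma W(t)))$ satisfies
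\[
de=\Delta\Big(\frac{\sigma^2}{2}\,e\Big)dt+\sigma\,\partial_{x_1}e\,dW .
\]
Hence the noise can make $(y,w)$ oscillate along any line of non-negative slope, at a cost in $H^{-1}$ that does not grow with the frequency $\kappa$. When $m\neq0$, every point of the plane lies on a chord of the graph, and all chords have non-negative slope.

The paper is divided as follows. Section 2 contains the definitions, the main results and the origins of the method. In Section 3 we solve the control problem for \eqref{sde} with bounded targets; the right condition turns out not to be Kalman's. In Section 4 we prove Theorem~\ref{main}. In Section 5 we treat a population model on the torus, where the state has to stay non-negative.

\section{Notions, assumptions, and statement of the results}

Let $W$ be a real Wiener process on $(\Omega,\cF,{\bf P})$, let $(\cF_t)$ be its augmented natural filtration, and fix $T>0$. For a separable Hilbert space $H$, we denote by $\cS^2(H)$ the continuous adapted processes with $E\sup_t\|y(t)\|^2<\infty$, and by $\cL^2(H)$ the progressively measurable ones with $E\int_0^T\|Z\|^2dt<\infty$. Final states are always $\cF_T$-measurable.

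\begin{defin}
A random vector $\xi$ is \emph{reachable} from $y^0$ for \eqref{sde} if there are $u\in\cL^2(\R^n)$, $Z\in\cL^2(\R^d)$ and a solution $y\in\cS^2(\R^d)$ with $y(T)=\xi$ a.s. The system is \emph{controllable in average} if, for all $y^0,y^T\in\R^d$, some $\xi$ with $E\xi=y^T$ is reachable from $y^0$.
\end{defin}

\begin{thm}\label{finite}
Let $m>0$, let $A\in\R^{d\times d}$ be symmetric and non-negative definite, and let $B\in\R^{d\times n}$. The following are equivalent for \eqref{sde}:
\begin{itemize}
\item[(a)] $\rank[A\,|\,B]=d$;
\item[(b)] every bounded $\xi$ is reachable from every $y^0\in\R^d$;
\item[(c)] the system is controllable in average.
\end{itemize}
In (b) one can take $u$ deterministic, and $u=0$ if $A$ is invertible.
\end{thm}

If either $m=0$ or $Z=0$, the Kalman condition $\rank[B\,|\,AB\,|\dots|\,A^{d-1}B]=d$ is necessary for (c). So it is the combination of noise and nonlinearity that weakens the condition.

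We turn to partial differential equations. Let $\cO\subset\R^N$ be a non-empty bounded open set, $1<p<\infty$ and $q=p/(p-1)$. We treat two equations, with Dirichlet conditions, at the same time:
\begin{align}
dy&=\Delta\Phi(y)\,dt+Z\,dW, & H&=H^{-1}(\cO), & V&=H\cap L^p(\cO), & Dv&=v; \tag{PM}\label{PM}\\
dy&=\dv\Phi(\nabla y)\,dt+Z\,dW, & H&=L^2(\cO), & V&=H\cap W^{1,p}_0(\cO), & Dv&=\nabla v. \tag{PL}\label{PL}
\end{align}
Thus $Dv$ takes values in $\R^k$, where $k=1$ for \eqref{PM} and $k=N$ for \eqref{PL}. The space $H^{-1}$ is the dual of $H^1_0$ normed by $\|\nabla\cdot\|_{L^2}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $H$, and $\|\cdot\|_s$ for the norm of $L^s(\Omega\times(0,T)\times\cO)$. Our assumptions are:
\begin{itemize}
\item[(i)] $\Phi:\R^k\to\R^k$ is continuous, and $(\Phi(a)-\Phi(a'))\cdot(a-a')\ge0$ for all $a,a'$;
\item[(ii)] $\Phi(a)\cdot a\ge c_0|a|^p-c_1$ and $|\Phi(a)|\le c_1(1+|a|^{p-1})$, with $c_0,c_1>0$;
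\item[(iii)] $p\ne2$.
\end{itemize}

\begin{defin}\label{relaxed}
A \emph{relaxed trajectory} is a triple $X=(y,w,Z)$ with the following properties. We have $y\in\cS^2(H)$, $y\in V$ for a.e.\ $(\omega,t)$, and $Z\in\cL^2(H)$. The flux $w$ is progressively measurable with values in $L^q(\cO)^k$, and
\[
\cC(X):=\|Dy\|_p^p+\|w\|_q^q<\infty .
\]
Finally, for all $v\in V$ and $t\in[0,T]$,
\begin{equation}\label{weak}
(y(t),v)=(y(0),v)-\int_0^t\!\!\int_\cO w\cdot Dv\,dx\,ds+\int_0^t(Z,v)\,dW .
\end{equation}
The \emph{defect} of $X$ is $\cR(X)=w-\Phi(Dy)$. If $\cR(X)=0$, we call $y$ a \emph{solution} with control $Z$, and we say that $y(T)$ is reachable from $y(0)$. The equation is \emph{exactly controllable} if every $\xi\in L^2(\Omega;H)$ is reachable from every $y^0\in H$.
\end{defin}

This is the usual variational notion of solution. We need two classical facts (\cite{KR}; see \cite[Theorems 4.2.4 and 4.2.5]{LR}). First, under (i) and (ii) there is exactly one solution for each $y^0\in H$ and $Z\in\cL^2(H)$. Second, every relaxed trajectory satisfies
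\begin{equation}\label{ito}
\|y(t)\|^2=\|y(0)\|^2-2\int_0^t\!\!\int_\cO w\cdot Dy\,dx\,ds+\int_0^t\|Z\|^2ds+2\int_0^t(y,Z)\,dW .
\end{equation}
These theorems apply to the triple $V\subset H\subset V^*$, since $\|v\|$ is bounded by a multiple of $\|Dv\|_{L^p(\cO)}$ when $p\ge2$, and $\|v\|^p\le1+\|v\|^2$ when $p\le2$.

For $z\in H$ put
\[
[z]=\sup\big\{(z,v):\ v\in V,\ \|Dv\|_{L^p(\cO)}\le1\big\}\in[0,\infty].
\]

\begin{thm}\label{main}
Consider \eqref{PM} or \eqref{PL} under (i), (ii) and (iii). A state $\xi\in L^2(\Omega;H)$ is reachable from $y^0\in H$ if and only if $[E\xi-y^0]<\infty$. In that case the control can be chosen so that
\begin{equation}\label{upper}
E\int_0^T\|Z\|^2dt\le C\Big(T|\cO|+\|y^0\|^2+E\|\xi\|^2+T^{1-q}[E\xi-y^0]^q\Big),
\end{equation}
while every control that steers $y^0$ to $\xi$ satisfies
\begin{equation}\label{lower}
T^{1-q}[E\xi-y^0]^q\le C\Big(T|\cO|+\|y^0\|^2+E\int_0^T\|Z\|^2dt\Big).
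\end{equation}
Here $C$ depends only on $p,c_0,c_1$. The equation is exactly controllable if and only if $p\ge2N/(N+2)$.
\end{thm}

In particular, if two distinct deterministic states can be joined, the minimal cost of doing so is of order $T^{-1/(p-1)}$ as $T\to0$. For $\Phi(a)=a$ the mean $Ey$ is the solution with $Z=0$, so (iii) cannot be dropped. Taking $p=m+2$, we obtain a complete classification for \eqref{pme}, fast diffusion included.

\begin{cor}
Let $m>-1$. Equation \eqref{pme} is exactly controllable in $H^{-1}(\cO)$ if and only if $m\ne0$ and $m\ge-4/(N+2)$.
\end{cor}

\begin{rem}\label{sign}
Changes of sign cannot be avoided here. If a solution of \eqref{pme} stays non-negative, then \eqref{weak} gives $(Ey(T)-y^0,v)\le0$ for all non-negative $v\in V$. This obstruction is absent on the torus; see Section 5.
\end{rem}

\begin{rem}
We do not use the general theorems of \cite{DKMN}. Their hypothesis, invertibility of each frozen Gramian, is not sufficient by itself. Indeed, let $d=2$ and $B=(1,0)^{\rm T}$, and let $A(y)$ have diagonal entries $1$ and off-diagonal entries $1/(1+y_1^2)$. Along any continuous curve, $\exp(-\int_0^tA)B=e^{-t}(\cosh s(t),-\sinh s(t))^{\rm T}$ with $s$ strictly increasing, so the Gramian is invertible. Yet the system $dy=(-A(y)y+Bu)dt+Z\,dW$ gives $|\frac{d}{dt}Ey_2+Ey_2|\le1/2$. Hence $|Ey_2(T)|\le1/2$ whenever $y^0=0$.
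\end{rem}

We close the section with the origins of the method. Section 3 combines stabilization by linear noise \cite{Kh} with a gain that blows up at the final time, as in \cite{SWHK}. In Section 4, the removal of a defect by localized plane waves is the convex integration scheme of \cite{DS,MS}, and its concentration in time resembles a step of \cite{CL}. Convex integration has been used to produce non-unique solutions, for instance for non-monotone diffusion \cite{KZ} and for SPDEs with a given noise \cite{HZZ}. Here the equation is monotone and well posed, and it is the noise that is constructed. It is classical that transport by a Brownian motion produces a Laplacian; see \cite{Gal} for a recent use. The idea of letting oscillating controls act through a nonlinearity is familiar from \cite{AS}.

\section{The control problem for the system of SDEs}

Linear noise of infinite total intensity drives every path to zero, but for a linear drift it does so at infinite cost. The next lemma shows that superlinear dissipation makes the cost finite.

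\begin{lem}\label{feedback}
Let $m,c>0$, $t_0<T$ and $\sigma(t)^2=K/(T-t)$ with $K>24/m$. Let $Q\ge0$ be a continuous adapted process on $[t_0,T)$ such that $Q(t_0)$ is bounded and
\[
dQ=(\sigma^2Q-G)\,dt+2\sigma Q\,dW,\qquad G\ge cQ^{1+m/2}.
\]
Then $Q(t)\to0$ a.s.\ as $t\to T$, and $E\sup_tQ(t)+E\int_{t_0}^T\sigma^2Q\,dt<\infty$.
\end{lem}

\begin{proof}
Put $\mathcal E(t)=\exp\big(2\int_{t_0}^t\sigma\,dW-\int_{t_0}^t\sigma^2ds\big)$. Then $d(Q/\mathcal E)=-(G/\mathcal E)\,dt$, so
\begin{equation}\label{QE}
Q(t)\le Q(t_0)\,\mathcal E(t).
\end{equation}
The process $\mathcal E^{1/4}$ is a positive supermartingale with mean $\exp(-\frac18\int_{t_0}^t\sigma^2ds)=C(T-t)^{K/8}$. Hence $Q(t)\to0$ a.s., and $EQ(t)^{1/4}\le C(T-t)^{K/8}$.

The drift of $Q^2$ is at most $6\sigma^2Q^2-2cQ^{2+m/2}\le C\sigma^{2+8/m}$. By localization and the Fatou lemma, $EQ(t)^2\le C(T-t)^{-4/m}$. The H\"older inequality now gives
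\[
EQ(t)\le\big(EQ(t)^{1/4}\big)^{4/7}\big(EQ(t)^2\big)^{3/7}\le C(T-t)^{(K-24/m)/14}.
\]
The exponent is positive, so $E\int_{t_0}^T\sigma^2Q\,dt<\infty$. Finally, $\int\sigma^2Q^2dt\le\sup Q\int\sigma^2Q\,dt$. The bound for $E\sup Q$ therefore follows from localization and the Burkholder--Davis--Gundy and Young inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Clearly (b) implies (c). If (a) fails, there is $v\neq0$ with $v^{\rm T}A=0$ and $v^{\rm T}B=0$. Then $v\cdot y$ is a martingale, and (c) fails.

Assume (a), and let $|\xi|\le R$. Put $F(y)=|y|^mAy$, and let $F_R$ be a bounded Lipschitz map equal to $F$ for $|y|\le R+1$. A backward equation with a Lipschitz generator and square integrable data has a solution in $\cS^2\times\cL^2$ \cite{PP}. So we can solve
\[
dY=-F_R(Y)\,dt+\bar Z\,dW,\qquad Y(T)=\xi .
\]
Since $Y(t)=E\big(\xi+\int_t^TF_R(Y)ds\,|\,\cF_t\big)$, there is $t_0\in(0,T)$ such that $|Y|\le R+1$ on $[t_0,T]$. On this interval $F_R(Y)=F(Y)$.

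Let $\Pi$ be the orthogonal projection onto $\ker A$. We have $\Pi A=0$, so by (a) the map $\Pi B$ is onto $\ker A$. On $[0,t_0]$ choose a constant $u$ and, by martingale representation, a $\ker A$-valued $Z$ such that
\[
\Pi y^0+t_0\Pi Bu=E\,\Pi Y(t_0),\qquad \Pi Y(t_0)=E\,\Pi Y(t_0)+\int_0^{t_0}Z\,dW .
\]
If $A$ is invertible we take $u=0$. Then $\Pi y$ is bounded and $\Pi y(t_0)=\Pi Y(t_0)$. The component $(I-\Pi)y$ solves a random ODE, and its norm grows at a rate of at most $|Bu|$ because $A\ge0$. Thus $e(t_0):=y(t_0)-Y(t_0)$ is bounded and belongs to $\ran A$.

On $[t_0,T)$ put $u=0$, $y=Y+e$ and $Z=\bar Z+\sigma e$, where $\sigma$ is as in Lemma~\ref{feedback} and
\[
de=-\big(F(Y+e)-F(Y)\big)\,dt+\sigma e\,dW .
\]
This is an SDE in $\ran A$ with locally Lipschitz coefficients. Let $Q=e\cdot A^{-1}e$, the inverse being taken on $\ran A$. Then $Q$ satisfies the equation of Lemma~\ref{feedback} with
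\[
G=2\big(|y|^my-|Y|^mY\big)\cdot(y-Y)\ge2^{1-m}|e|^{m+2}\ge cQ^{1+m/2}.
\]
Inequality \eqref{QE} holds up to the explosion time, so there is no explosion before $T$. By the lemma, $y\in\cS^2$, $Z\in\cL^2$ and $y(t)\to\xi$ a.s. Hence \eqref{sde} holds on $[0,T]$ with $y(T)=\xi$.
\end{proof}

\section{The exact control problem for the nonlinear SPDEs}

In this section (i)--(iii) are in force, and $C$ depends only on $p,c_0,c_1$. We write
\[
\mu(a,b)=|a|^p+|b|^q,\qquad \cN(X)=T|\cO|+\cC(X).
\]
Relaxed trajectories form a vector space, and $\cC(X+X')\le C(\cC(X)+\cC(X'))$. Taking expectations in \eqref{ito} at $t=T$, and then using the Burkholder--Davis--Gundy inequality, we get
\begin{equation}\label{energy}
E\sup_t\|y(t)\|^2+E\int_0^T\|Z\|^2dt\le C\big(\|y(0)\|^2+E\|y(T)\|^2+\cC(X)\big).
\end{equation}
Consequently, a series of relaxed trajectories converges to a relaxed trajectory, in all the norms of Definition~\ref{relaxed}, if the right-hand sides of \eqref{energy} decay geometrically. Taking expectations in \eqref{weak} and using the H\"older inequality, we also get
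\begin{equation}\label{mean}
T^{1-q}\,[Ey(t)-y(0)]^q\le\|w\|_q^q,\qquad 0\le t\le T.
\end{equation}

We begin with the linear variant of the problem. For deterministic data it is a trace theorem of Lions--Peetre type \cite{LP}. A related passage from samplewise to adapted controls is made in \cite{LW2}.

\begin{thm}\label{linear}
Suppose that $\Lambda:=\|y^0\|^2+E\|\xi\|^2+T^{1-q}[E\xi-y^0]^q$ is finite. Then there is a relaxed trajectory $X$ with $y(0)=y^0$, $y(T)=\xi$ and $\cC(X)\le C\Lambda$.
\end{thm}

\begin{proof}
For $z\in H$ let $S_tz$ be the solution starting from $z$, with $Z=0$, for the particular nonlinearity $|a|^{p-2}a$. By \eqref{ito},
\begin{equation}\label{flow}
\|S_tz\|\le\|z\|,\qquad 2\int_0^T\|DS_tz\|^p_{L^p(\cO)}dt\le\|z\|^2 .
\end{equation}
Hence $S_tz$ is a deterministic relaxed trajectory with $\cC\le\|z\|^2$. So is $S_{T-t}z$, after changing the sign of the flux.

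Suppose first that $\xi=\sum_j1_{\Omega_j}z_j$ for a finite partition $(\Omega_j)$. Let $w_j$ be the flux of $S_{T-t}z_j$, and write $\pi_j(t)={\bf P}(\Omega_j\,|\,\cF_t)={\bf P}(\Omega_j)+\int_0^t\gamma_j\,dW$. By the product rule,
\[
\tilde y=\sum_j\pi_j(t)S_{T-t}z_j,\qquad\tilde w=\sum_j\pi_j(t)w_j(t),\qquad\tilde Z=\sum_j\gamma_j(t)S_{T-t}z_j
\]
is a relaxed trajectory $\tilde X$ ending at $\xi$. By convexity, both $\|\tilde y(0)\|^2$ and $\cC(\tilde X)$ are at most $E\|\xi\|^2$. A general $\xi$ is a sum $\sum_{i\ge0}\xi_i$ of such simple variables with $E\|\xi_i\|^2\le C4^{-i}E\|\xi\|^2$. Summing the trajectories, we obtain $\tilde X$ with
\[
\tilde y(T)=\xi,\qquad\|\tilde y(0)\|^2+\cC(\tilde X)\le CE\|\xi\|^2 .
\]

It remains to add a trajectory from $z=y^0-\tilde y(0)$ to $0$. By \eqref{mean} applied to $\tilde X$, we have $\|z\|^2+T^{1-q}[z]^q\le C\Lambda$. By \eqref{flow} there is $t_0\le T/2$ such that $z'=S_{t_0}z$ belongs to $V$ and $T\|Dz'\|^p_{L^p(\cO)}\le\|z\|^2$. By \eqref{mean} again, $T^{1-q}[z']^q\le C\Lambda$. The Hahn--Banach theorem provides $w'\in L^q(\cO)^k$ of norm $[z']$ such that $(z',v)=\int_\cO w'\cdot Dv\,dx$ for all $v\in V$. We follow $S_tz$ up to time $t_0$, and then $\frac{T-t}{T-t_0}z'$ with the flux $w'/(T-t_0)$. This trajectory has $\cC\le C\Lambda$.
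\end{proof}

The main step is to show that every relaxed trajectory is shadowed by a true solution.

\begin{thm}\label{shadow}
For every relaxed trajectory $X_0=(y_0,w_0,Z_0)$ and every $\eps>0$ there is a relaxed trajectory $X=(y,w,Z)$ with $\cR(X)=0$, $\cC(X)\le C\cN(X_0)$ and
\[
y(0)=y_0(0),\qquad y(T)=y_0(T),\qquad\sup_t\|y(t)-y_0(t)\|\le\eps\quad\text{a.s.}
\]
\end{thm}

For instance, the noise can make the state run backwards along any uncontrolled solution, up to an error $\eps$. The proof needs four lemmas. The first one localizes the travelling waves.

\begin{lem}\label{wave}
Let $\alpha,\beta\in\R^k$ with $\alpha\ne0$ and $\alpha\cdot\beta\ge0$. Let $\chi$ be smooth, $1$-periodic and of mean zero. Let $\eta(t,x,r)$, $r\in\R$, be smooth and bounded together with its derivatives, and zero for $(t,x)$ outside a compact subset of $(0,T)\times\cO$. Then there are a unit vector $\nu\in\R^N$, a number $\sigma\ge0$ and, for each $\kappa\ge1$, smooth functions $e,g$ of $(t,x,r)$, supported in the support of $\eta$, with the following properties. The triple $(e,g,\partial_re)$, evaluated at $r=W(t)$, is a relaxed trajectory. Uniformly in all variables,
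\[
(De,g)=\eta\,\chi\big(\kappa(\nu\cdot x+\sigma r)\big)\,(\alpha,\beta)+O(1/\kappa),\qquad\|e(t,\cdot,r)\|=O(1/\kappa).
\]
\end{lem}

\begin{proof}
Let $\sigma^2=2\alpha\cdot\beta/|\alpha|^2$. Take any $\nu$ for \eqref{PM}, and $\nu=\alpha/|\alpha|$ for \eqref{PL}. Let $h$ be periodic with $h''=\chi$, and put
\[
\psi=\kappa^{-2}\eta\,h\big(\kappa(\nu\cdot x+\sigma r)\big),\qquad L=\partial_t+\tfrac12\partial_r^2 .
\]
With $\nabla$ and $\Delta$ acting in $x$, we have
\[
\nabla\psi=O(1/\kappa),\qquad\nabla^2\psi=\eta\chi\,\nu\otimes\nu+O(1/\kappa),\qquad L\psi=\tfrac12\sigma^2\eta\chi+O(1/\kappa).
\]
For \eqref{PM} set $e=\alpha\Delta\psi$ and $g=\alpha L\psi$. Then $Le=\Delta g$ and $\|e\|=|\alpha|\,\|\nabla\psi\|_{L^2(\cO)}$. For \eqref{PL} let $\beta'=\beta-(\beta\cdot\nu)\nu$ and set
\[
e=\alpha\cdot\nabla\psi,\qquad g=\alpha L\psi+\beta'(\nu\cdot\nabla)^2\psi-\nu\,(\beta'\cdot\nabla)(\nu\cdot\nabla)\psi .
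\]
The last two terms together are divergence free, so $Le=\dv g$. In both cases the expansions above give the stated estimates, and $(Le,v)=-\int_\cO g\cdot Dv\,dx$ for $v\in V$. The It\^o formula for $(e(t,\cdot,W(t)),v)$ gives \eqref{weak}.
\end{proof}

The second lemma says that every point lies on a chord of the graph of $\Phi$. It is the only place where (iii) is used.

\begin{lem}\label{chord}
There is $\theta\in(0,1/2]$ with the following property. For all $a,b\in\R^k$ there are $\alpha,\beta\in\R^k$ such that both points
\[
(a,b)+(1-\theta)(\alpha,\beta),\qquad(a,b)-\theta(\alpha,\beta)
\]
lie on the graph of $\Phi$, and such that $\alpha\cdot\beta\ge0$ and $\mu(\alpha,\beta)\le C(1+\mu(a,b))$.
\end{lem}

\begin{proof}
By (ii) there are $c_2,c_3,K>0$ such that
\[
c_2|z|^p\le\Phi(a+z)\cdot z\le c_3|z|^p\qquad\text{whenever }|z|\ge K(1+|a|).
\]
Put $\rho=1+|a|+|b|^{1/(p-1)}$ and
\[
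\Gamma(\alpha)=\theta\,\Phi\big(a+(1-\theta)\alpha\big)+(1-\theta)\,\Phi(a-\theta\alpha)-b .
\]
If $|\alpha|=R\rho$ with $R\ge K/\theta$, then for some $\lambda_\pm\in[c_2,c_3]$,
\[
\Gamma(\alpha)\cdot\alpha=\theta(1-\theta)\big(\lambda_+(1-\theta)^{p-2}-\lambda_-\theta^{p-2}\big)|\alpha|^p-b\cdot\alpha,\qquad|b\cdot\alpha|\le R^{1-p}|\alpha|^p .
\]
Fix $\theta$ so small that the bracket is bounded away from zero, uniformly in $\lambda_\pm$. It is then positive if $p>2$ and negative if $p<2$. Next fix $R$ so large that $\Gamma(\alpha)\cdot\alpha$ has this sign on the whole sphere $|\alpha|=R\rho$. Neither choice depends on $a$ or $b$. By the Brouwer theorem, $\Gamma$ has a zero $\alpha$ with $|\alpha|\le R\rho$. Set $\beta=\Phi(a+(1-\theta)\alpha)-\Phi(a-\theta\alpha)$. The equation $\Gamma(\alpha)=0$ puts both points on the graph, (i) gives $\alpha\cdot\beta\ge0$, and (ii) gives the bound.
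\end{proof}

We call a relaxed trajectory $P=(e,g,\zeta)$ an \emph{$\eps$-perturbation} if $e(0)=e(T)=0$ and $\sup_t\|e(t)\|\le\eps$ a.s. We first remove the defect on a given set of times.

\begin{lem}\label{remove}
Let $X=(y,w,Z)$ be a relaxed trajectory, let $J\subset(0,T)$ be a finite union of open intervals, and let $\eps>0$. There is an $\eps$-perturbation $P$, vanishing for $t\notin J$, such that
\[
\|1_J\,\cR(X+P)\|_q\le\eps,\qquad\cC(P)\le C\,E\int_J\int_\cO\big(1+\mu(Dy,w)\big)\,dx\,dt .
\]
\end{lem}

\begin{proof}
We work on $\Omega\times J\times\cO$. A \emph{cell} is a set $\Omega'\times(s,s')\times Q$, where $(s,s')\subset J$, $\Omega'\in\cF_s$ and $Q\subset\cO$ is an open cube. Since $U=(Dy,w)$ is progressively measurable, there are fields $U_j\to U$ in $L^p\times L^q$ of the following form: $U_j$ is constant on each of finitely many disjoint cells, and it vanishes on the remaining set, which has measure at most $1/j$.

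Take the periodic step function equal to $1-\theta$ on $(0,\theta)$ and to $-\theta$ on $(\theta,1)$. It has mean zero. Let $\chi_j$ be a mollification of it, with values in $[-\theta,1-\theta]$, which differs from it only on two intervals of total length $1/j$ in each period.

Consider a cell on which the value of $U_j$ is not on the graph of $\Phi$. Lemma~\ref{chord} gives a pair $(\alpha,\beta)$, and necessarily $\alpha\ne0$. Choose $\eta\in C_c^\infty((s,s')\times Q)$ with $0\le\eta\le1$, equal to $1$ outside a subset of relative measure $1/j$. Apply Lemma~\ref{wave} with $\alpha,\beta,\chi_j,\eta$, and multiply the result by $1_{\Omega'}$. The product is still a relaxed trajectory, because the wave vanishes before time $s$. Let $P_j=(e_j,g_j,\zeta_j)$ be the sum over all such cells, and let $U_j'$ be the sum of the leading terms $1_{\Omega'}\eta\chi_j\,(\alpha,\beta)$. Then
\begin{equation}\label{dominated}
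\mu(U_j')\le C\big(1+\mu(U_j)\big)\quad\text{pointwise.}
\end{equation}

As $\kappa\to\infty$, the phase $\kappa(\nu\cdot x+\sigma r)$, $x\in Q$, becomes equidistributed modulo $1$, uniformly in $r$. Hence we can choose $\kappa$, depending on $j$, so that
\begin{itemize}
\item $\sup_t\|e_j\|\le\eps$ and $|(De_j,g_j)-U_j'|\le1/j$;
\item $U_j+U_j'$ lies on the graph of $\Phi$ outside a set of measure $O(1/j)$.
\end{itemize}
The difference between $U+(De_j,g_j)$ and $U_j+U_j'$ tends to zero in measure. By \eqref{dominated}, the values of $\mu$ along both sequences are uniformly integrable. Since $\Phi$ is uniformly continuous on bounded sets, $1_J\cR(X+P_j)\to0$ in measure. By (ii) and the Vitali theorem, the convergence holds in $L^q$. The bound on $\cC(P_j)$ for large $j$ follows from \eqref{dominated}.
\end{proof}

This perturbation need not be cheap when the defect is small. We remedy this by first moving the defect into a short set of times.

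\begin{lem}\label{step}
Let $X=(y,w,Z)$ be a relaxed trajectory, $0<\tau<1$ and $\eps>0$. There is an $\eps$-perturbation $P$ such that $\|\cR(X+P)\|_q\le\eps$ and
\begin{equation}\label{stepbound}
\cC(P)\le C\big(\tau\,\cN(X)+\tau^{1-q}\|\cR(X)\|_q^q\big).
\end{equation}
\end{lem}

\begin{proof}
We may assume $\cR(X)\neq0$. Choose a process $f$ with $\|f-\cR(X)\|_q\le\min\{\eps/4,\|\cR(X)\|_q\}$ which, on each interval $(iT/l_0,(i+1)T/l_0]$, equals an $\cF_{iT/l_0}$-measurable variable taking finitely many values in $C_c^\infty(\cO)^k$. For a multiple $l$ of $l_0$ put
\[
J=\bigcup_{i=0}^{l-1}\Big(\frac{iT}{l},\frac{(i+\tau)T}{l}\Big),\qquad g=(\tau^{-1}1_J-1)f .
\]
Let $e(t)=\int_0^t\Delta g\,ds$ for \eqref{PM}, and $e(t)=\int_0^t\dv g\,ds$ for \eqref{PL}. Then $P'=(e,g,0)$ is a relaxed trajectory. Moreover, $e$ vanishes at the times $iT/l$, and $\|e\|+|De|=O(1/l)$ uniformly. For $t\notin J$,
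\[
\cR(X+P')=\cR(X)-f+\Phi(Dy)-\Phi(Dy+De).
\]
So for large $l$ the trajectory $P'$ is an $\eps/2$-perturbation and, by dominated convergence, $\|(1-1_J)\cR(X+P')\|_q\le\eps/2$.

Next, $\|g\|_q^q\le2\tau^{1-q}\|f\|_q^q$. Also $1_J\to\tau$ weakly-$\star$ in $L^\infty(0,T)$ as $l\to\infty$, so that $E\int_J\int_\cO(1+\mu(Dy,w))\to\tau\cN(X)$. Therefore, for large $l$, the quantity
\[
\cC(P')+E\int_J\int_\cO\big(1+\mu(Dy+De,w+g)\big)\,dx\,dt
\]
is bounded by the right-hand side of \eqref{stepbound}. Apply Lemma~\ref{remove} to $X+P'$, $J$ and $\eps/2$ to obtain $P''$, and take $P=P'+P''$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shadow}]
Let $\tau_j=\lambda^j/2$, where $\lambda\in(0,1)$ is chosen below. Define $X_{j+1}=X_j+P_j$, where $P_j$ is given by Lemma~\ref{step} for $X_j$, $\tau_j$ and
\[
\eps_j=\min\big\{2^{-j-1}\eps,\ \tau_{j+1}(T|\cO|)^{1/q}\big\}.
\]
We have $\|\cR(X_j)\|_q^q\le C\tau_j^q\,\cN(X_j)$. This follows from (ii) for $j=0$, and from the choice of $\eps_{j-1}$ for $j\ge1$. Thus \eqref{stepbound} gives
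\[
\cC(P_j)\le C\tau_j\,\cN(X_j),\qquad\text{and so}\qquad\cN(X_{j+1})\le C_*\,\cN(X_j),
\]
where $C_*\ge1$ does not depend on $\lambda$. With $\lambda=1/(2C_*)$ we obtain $\cC(P_j)\le C2^{-j}\cN(X_0)$. By \eqref{energy}, $X_j$ converges to a relaxed trajectory $X$ with $\cC(X)\le C\cN(X_0)$. It has the same initial and final states as $X_0$, and $\sup_t\|y-y_0\|\le\sum_j\eps_j\le\eps$. Since $\Phi$ acts continuously from $L^p$ to $L^q$, we have $\cR(X)=\lim_j\cR(X_j)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $Z$ steers $y^0$ to $\xi$. By \eqref{ito} and (ii), $\|Dy\|_p^p$ and hence $\|\Phi(Dy)\|_q^q$ are bounded by the right-hand side of \eqref{lower}. So \eqref{mean} gives \eqref{lower}, and in particular $[E\xi-y^0]<\infty$. Conversely, if $[E\xi-y^0]<\infty$, we apply Theorem~\ref{shadow} to the trajectory of Theorem~\ref{linear}. This gives a solution from $y^0$ to $\xi$, and \eqref{upper} follows from \eqref{energy}.

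Thus exact controllability means that $[z]<\infty$ for all $z\in H$. By the uniform boundedness principle, this is equivalent to the boundedness of $\|v\|/\|Dv\|_{L^p(\cO)}$ on $V\setminus\{0\}$. If $p\ge2N/(N+2)$, the quotient is bounded by the Sobolev embedding $H^1_0\subset L^q$ for \eqref{PM}, and by $W^{1,p}_0\subset L^2$ for \eqref{PL}. Otherwise, fix $x_0\in\cO$ and a non-zero $\psi\in C_c^\infty(\R^N)$, and put $\psi_\kappa(x)=\psi(\kappa(x-x_0))$. For $v=\Delta\psi_\kappa$ and $v=\psi_\kappa$ respectively, the quotient is a positive multiple of $\kappa^{N/p-N/2-1}$, which tends to infinity.
\end{proof}

\section{An application to population dynamics}

A population that disperses in order to avoid crowding is described by the porous media equation \cite{GM}; this is also the motivation for the example in \cite{DKMN}. A density has to be non-negative, which Theorem~\ref{main} does not guarantee. We consider a closed habitat, the torus $\T^N=\R^N/\mathbb Z^N$, and a control that only moves individuals around at random:
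\begin{equation}\label{pop}
dy=\Delta\big(|y|^my\big)\,dt+\dv\Sigma\;dW .
\end{equation}

Here $p=m+2$, and $H$ and $V$ are the subspaces of $H^{-1}(\T^N)$ and $L^p(\T^N)$ with mean zero. Definition~\ref{relaxed} is applied to $y-\bar y$, where $\bar y=\int y^0dx$, with $\Phi(a)=|\bar y+a|^m(\bar y+a)$. Existence and uniqueness of solutions, estimate \eqref{energy} and Lemma~\ref{wave} (with $\cO=(0,1)^N$) hold without change. Every $Z\in\cL^2(H)$ equals $\dv\Sigma$ with $\Sigma=\nabla\Delta^{-1}Z$.

\begin{thm}
Let $m>0$, and let $y^0,y^T$ be smooth, strictly positive, deterministic functions on $\T^N$ with the same integral. For every $T>0$ there are $\Sigma\in\cL^2(L^2(\T^N)^N)$ and a constant $M$ such that the solution of \eqref{pop} starting from $y^0$ satisfies, almost surely,
\[
0\le y(t)\le M\quad\text{for all }t\in[0,T],\qquad y(T)=y^T .
\]
\end{thm}

\begin{proof}
Put $y_0(t)=y^0+(t/T)(y^T-y^0)$, and let $w_0$ solve $\Delta w_0=(y^T-y^0)/T$. Then $(y_0,w_0,0)$ is a relaxed trajectory. We may add any constant to $w_0$. Taking this constant large, and then $M$ large, we make $(y_0,w_0)$ take its values in a compact subset of the bounded open set
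\[
\cU=\{(a,b):\ a>0,\ a^{1+m}<b<M^ma\}.
\]
Note that $a<M$ on $\cU$.

For $U=(a,b)\in\cU$ let $\theta(U)=(a^{1+m}/b)^{1/m}\in(0,1)$ and $\hat U=U/\theta(U)$. The points $0$ and $\hat U$ lie on the graph $b=a^{1+m}$. The open segment between them contains $U$ and is contained in $\cU$. Moreover,
\begin{equation}\label{poschord}
(1-\theta)\,b\le C_m(1-\theta^m)\,b=C_m\,(b-a^{1+m}),\qquad C_m=\max\{1,1/m\}.
\end{equation}

Call a relaxed trajectory $X$ from $y^0$ to $y^T$ \emph{regular} if $(y,w)=U(t,x,W(t))$ for a smooth function $U(t,x,r)$ with values in a compact set $\cK\subset\cU$. We claim that for every regular $X$ and $\eps>0$ there is a regular $X'$ with
\begin{equation}\label{posstep}
\|\cR(X')\|_1\le\eps,\qquad\|w'-w\|_1\le2C_m\|\cR(X)\|_1+\eps .
\end{equation}

For $0<\tau<1$, the set
\[
\cK_\tau=\{U+\tau s\hat U:\ U\in\cK,\ -\theta(U)\le s\le1-\theta(U)\}
\]
is a compact subset of $\cU$ containing $\cK$. Let $\rho>0$ be less than a third of its distance from $\partial\cU$, and let $R>0$. Divide $(0,T)\times(0,1)^N\times(-R,R)$ into finitely many boxes on which $U$ oscillates by at most $\rho$. In the $j$th box pick one value $U_j=(a_j,b_j)$ of $U$, and put $\theta_j=\theta(U_j)$. Let $\chi_j$ be a mollification of the periodic step function of mean zero with values $1-\theta_j$ and $-\theta_j$. Apply Lemma~\ref{wave} with the direction $\hat U_j$, the profile $\tau\chi_j$ and a cut-off $0\le\eta_j\le1$ supported in the box. Let $X'$ be $X$ plus the sum of these waves. For large $\kappa$ the values of $(y',w')$ are within $2\rho$ of $\cK_\tau$, so $X'$ is regular.

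The mean absolute value of the step function is $2\theta_j(1-\theta_j)$, and the second component of $\hat U_j$ is $b_j/\theta_j$. The function $b-a^{1+m}$ is Lipschitz on $\overline\cU$ and vanishes at $0$ and $\hat U_j$. Hence equidistribution of the phase and \eqref{poschord} give
\begin{align*}
\|w'-w\|_1&\le2C_m\|\cR(X)\|_1+C\rho+\delta,\\
\|\cR(X')\|_1&\le C\Big(\rho+1-\tau+{\bf P}\big(\sup_t|W(t)|\ge R\big)\Big)+\delta .
\end{align*}
Here $C$ depends only on $m,M,T$. The error $\delta$ can be made arbitrarily small by taking $\eta_j$ close to $1$, $\chi_j$ close to the step function, and then $\kappa$ large. The faces of the boxes are negligible, since $W(t)$ has a density. Choosing first $\tau$ and $R$, and then $\rho$ and $\delta$, we obtain \eqref{posstep}.

Iterate \eqref{posstep} with $\eps=2^{-i}$, starting from $(y_0,w_0,0)$. The fluxes $w_i$ converge in $L^1$, and $w_i-y_i^{1+m}\to0$ in $L^1$. So $y_i$ converges in measure. Since $\cU$ is bounded, $(y_i,w_i)$ converges in $L^p\times L^q$. By \eqref{energy}, applied to differences, the trajectories converge to a solution from $y^0$ to $y^T$. It satisfies $0\le y\le M$ almost everywhere, and hence for all $t$ by continuity in $H$.
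\end{proof}

\begin{rem}
Several questions remain open here. We have not treated nonlinear $\Phi$ with $p=2$, controls $Z$ supported in a subdomain, or unbounded final states in Theorem~\ref{finite}. It would also be interesting to know which random densities can be reached through non-negative states.
\end{rem}

\end{document}
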